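# Annealed CoSaMP: Stochastic Local Search Recovers Sparse Signals Beyond the $L_1$ Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pal and Mengshoel found empirically that random support moves carry greedy pursuit past its phase transition, where their theory no longer applies. We prove that stochastic local search succeeds in this regime. Our algorithm flips one random atom at a time under a decreasing noise level and finishes with CoSaMP. For Gaussian measurements of a Bernoulli–Gaussian signal of length $N$ and density $\varepsilon$, it recovers the signal exactly, from every initial support and with $O(N)$ flips, whenever the measurement rate exceeds an explicit threshold $\alpha_*(\varepsilon)$. As $\varepsilon\to0$, this threshold lies below the Donoho–Tanner threshold of $L_1$ minimization by a factor of at least $\sqrt{2\pi e}\approx4.13$. The theorem also covers the hard benchmark of Pal and Mengshoel, at which $L_1$ minimization fails.

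## 1 Introduction

**Sparse Signal Recovery.** The task is to find a vector $x\in\mathbb R^N$ with $K$ nonzero entries from $M$ measurements $y=\Phi x$. Algorithms are usually compared on the following problem.

**Definition 1 (Gaussian recovery problem).** Fix $0<\varepsilon<1$ and $0<\alpha\le1$, and let $M=\lceil\alpha N\rceil$. The entries of $\Phi$ are i.i.d. $\mathcal N(0,1/N)$. Independently, the entries of $x$ are i.i.d. with law $P=(1-\varepsilon)\delta_0+\varepsilon\mathcal N(0,1)$.

On this problem $L_1$ minimization succeeds above, and fails below, the Donoho–Tanner curve [1, 15]
$$\alpha_1(\varepsilon)=\min_{\tau\ge0}\big\{\varepsilon(1+\tau^2)+(1-\varepsilon)\,\mathbb E(|U|-\tau)_+^2\big\},\qquad U\sim\mathcal N(0,1).$$
As $\varepsilon\to0$, we have $\alpha_1(\varepsilon)\sim2\varepsilon\log(1/\varepsilon)$.

**Stochastic Local Search (SLS).** Pal and Mengshoel [28] viewed recovery as a noisy search over supports. Their StoCoSaMP improves on CoSaMP at $M/N=0.6$ and $K/M=0.5$, where the Restricted Isometry Property (RIP) needed by CoSaMP cannot hold. They attributed the gain to escapes from local minima. Whether noisy local moves provably recover the signal in such a regime was left open.

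**Related Work.** Guarantees for CoSaMP rest on RIP and require far more measurements than $L_1$ minimization [7, 26]. Swap-based local search is known to succeed with $CK\log N$ measurements [18], and a Metropolis chain on binary signals with $CK\log(N/K)$ [12], for large constants $C$. Simulated annealing on supports has been studied by non-rigorous methods [27]. To our knowledge, no local search has been proved to reach $\alpha_1$ when $K$ is proportional to $N$.

Approximate message passing (AMP) does go below $\alpha_1$ [24], and samplers that run AMP inside stochastic localization are known [13, 17, 25]. These results do not describe a local Markov chain. For spin glasses, stochastic localization has been used to analyze annealing through weak Poincaré inequalities [22, 23]; see also [16].

Our proof borrows several ideas:

- the Gaussian comparison after AMP of Celentano [8], which gives local convexity of the Thouless–Anderson–Palmer (TAP) free energy in linear models [9, 25];
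- the comparison with a TAP-driven diffusion [14, 17];
- the passage from localization to single-site dynamics [4, 11].

**Contribution.** We obtain the following results.

- An annealed single-flip search, followed by CoSaMP, recovers $x$ exactly with $O(N)$ flips for every $\alpha>\alpha_*(\varepsilon)$ (Theorem 1).
- The search contracts relative entropy, up to an arbitrarily small defect, on an exponentially large neighborhood of equilibrium. The size of this neighborhood does not depend on the defect (Theorem 2). This is why a constant number of noise levels suffices.
- The threshold $\alpha_*$ lies strictly below $\alpha_1$ for all small $\varepsilon$ and at the benchmark of [28] (Theorem 3).

## 2 Annealed Local Search for Sparse Signal Recovery

### 2.1 Annealed CoSaMP (AnnCoSaMP)

The states of the search are supports $A\subseteq\{1,\dots,N\}$. Two states are neighbors if they differ in one atom.

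**Definition 2 (Objective).** Draw $w\sim\mathcal N(0,I_M)$ once. For a noise level $\sigma>0$, put $y_\sigma=y+\sigma w$ and
$$G_\sigma(A)=-|A|\log\tfrac{1-\varepsilon}{\varepsilon}-\tfrac12\log\det(I+\sigma^{-2}\Phi_A\Phi_A^T)-\tfrac12y_\sigma^T(\sigma^2I+\Phi_A\Phi_A^T)^{-1}y_\sigma .$$

The last quadratic form is the ridge least squares cost of $A$. The law $\pi_\sigma\propto e^{G_\sigma}$ is the conditional law of $S=\operatorname{supp}x$ given $(\Phi,y_\sigma)$.

```
1: AnnCoSaMP(Φ, y, ε, σ_1 > ... > σ_L, n, β, initial support A)
2: draw w ~ N(0, I)
3: for σ = σ_1, ..., σ_L, repeat n times:                   (Random steps)
4:    A' ← A with one uniformly random atom flipped
5:    A ← A' with probability 1/(1 + exp(G_σ(A) − G_σ(A')))
6: if |A| ≥ M, report failure
7: O ← sqrt(N/(M−|A|)) × (orthonormal basis of range(Φ_A)^⊥)
8: a_{A^c} ← CoSaMP(OᵀΦ_{A^c}, Oᵀy) with sparsity
      K' = ⌈βN⌉ and 6(K'+1) iterations                      (Greedy steps)
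9: a_A ← Φ_A†(y − Φ_{A^c} a_{A^c});  return a
```
**Fig. 1.** The AnnCoSaMP algorithm. Arithmetic is exact.

Lines 4–5 are the classical Gibbs sampler for variable selection [19]. We write $\mathsf P_\sigma$ for its kernel. With rank-one updates, a step costs $O(M^2)$ operations.

### 2.2 Recovery Guarantees

Let $X\sim P$, and let $\operatorname{mmse}(\gamma)$ be the least mean squared error in estimating $X$ from $\gamma X+\sqrt\gamma\,U$.

**Definition 3 (Threshold).** $\alpha_*(\varepsilon)=\sup_{\gamma>0}\gamma^2|\operatorname{mmse}'(\gamma)|$.

We assume $\alpha>\alpha_*$ throughout Section 2. An event has *overwhelming probability* if it fails with probability at most $e^{-cN}$ for some $c>0$ and all large $N$.

**Theorem 1 (Exact Recovery).** *There are constants $\beta,c,C>0$ and a finite schedule $\sigma_1>\dots>\sigma_L$, depending only on $(\alpha,\varepsilon)$, such that the following holds with overwhelming probability over $(\Phi,x,w)$. For every initial support and every $n$, AnnCoSaMP returns $x$ with probability at least $1-Ce^{-cn/N}-Ce^{-cN}$.*

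The event $|S|=\lfloor\varepsilon N\rfloor$ has probability of order $N^{-1/2}$. The theorem therefore also holds for exactly $K$-sparse Gaussian signals with $K=\lfloor\varepsilon N\rfloor$, as used in [28].

The main step is the following. The constant $\sigma_{\max}\ge1$ is defined in Section 2.3.

**Theorem 2 (Entropy Contraction).** *Fix $0<\sigma_{\min}<\sigma_{\max}$. There are $c_0,c>0$ such that for each $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and each $\eta>0$, with overwhelming probability,*
$$\mathrm{KL}(\nu\mathsf P_\sigma\|\pi_\sigma)\le(1-c/N)\,\mathrm{KL}(\nu\|\pi_\sigma)+\eta$$
*for every law $\nu\le e^{c_0N}\pi_\sigma$. For $\sigma=\sigma_{\max}$ the inequality holds for every law $\nu$.*

### 2.3 Framework for the Analysis

**Notation.** Until the proof of Theorem 1, we fix $\sigma$ and write $y$ for $y_\sigma$. For vectors in $\mathbb R^N$, a bar denotes the coordinate average, $\langle u,v\rangle=u^Tv/N$, and $|u|^2=\langle u,u\rangle$. Euclidean and operator norms are written $\|\cdot\|$. Constants $c,C$ are uniform over $\sigma\in[\sigma_{\min},\sigma_{\max}]$. With overwhelming probability, $\|\Phi\|\le3$ and $\|x\|,\|w\|,\|y\|\le C\sqrt N$.

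**The scalar channel.** Let $g(\lambda,\gamma)=\log\mathbb Ee^{\lambda X-\gamma X^2/2}$, and let $f,V,\kappa_3,\kappa_4$ be its first four $\lambda$-derivatives. Thus $f$ and $V$ are the conditional mean and variance of $X$ given $\lambda=\gamma X+\sqrt\gamma\,U$, and $\partial_\gamma g=-(V+f^2)/2$. Put
$$q=\frac{\lambda}{\sqrt{1+\gamma}},\qquad\Lambda=\log\frac{(1-\varepsilon)\sqrt{1+\gamma}}{\varepsilon},\qquad p=\frac1{1+e^{\Lambda-q^2/2}}.$$
Then
$$f=\frac{qp}{\sqrt{1+\gamma}},\qquad V=\frac{p+q^2p(1-p)}{1+\gamma}.\tag{1}$$
The derivative of order $j\ge3$ is $(1+\gamma)^{-j/2}p(1-p)$ times a polynomial in $(q,p)$. Since $1-p\le\min(1,e^{\Lambda-q^2/2})$, two facts follow.

- On bounded ranges of $\gamma$, $V$ is bounded above and away from zero. We may therefore use $m=f(\lambda,\gamma)\in\mathbb R$ as the variable. The functions $V,1/V,\kappa_3,\kappa_4$ are bounded and Lipschitz in $(m,\gamma)$.
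- The quantity $\omega(t)=\sup_{\gamma\ge t,\lambda}(V+V^2+|\kappa_4|+\kappa_3^2/V)$ is finite and tends to $0$ as $t\to\infty$.

By [21], $\operatorname{mmse}'=-\mathbb EV^2$. Integrating Definition 3 gives $\operatorname{mmse}(\gamma)\le\alpha_*/\gamma$. Revealing whether $X=0$ gives $\operatorname{mmse}(\gamma)\ge\varepsilon/(1+\gamma)$. Hence $\alpha>\alpha_*\ge\varepsilon$.

Set $\sigma_{\max}=\max(1,2\sqrt{\omega(0)})$. Fix $T>18/\sigma_{\min}^2$ so large that
$$\omega(t)\le\tfrac14\min(\sigma^2,\sigma^4)\tag{2}$$
for all $t\ge T$ and $\sigma\ge\sigma_{\min}$. For $\sigma=\sigma_{\max}$, (2) holds for all $t\ge0$.

**Localization.** Let $\mu$ be the law of $x$ given $(\Phi,y)$. Let $z_t=tx+B_t$, where $B$ is an independent Brownian motion. Define
$$F_t(z)=\log\int\exp\Big(z^Tv-\frac t2\|v\|^2-\frac{\|y-\Phi v\|^2}{2\sigma^2}\Big)P^{\otimes N}(dv).$$
In particular, $e^{F_0(0)}=(1-\varepsilon)^N\sum_Ae^{G_\sigma(A)}$. Differentiating Definition 2 shows that, for every $A$, perturbations of the inputs satisfy
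$$|\Delta G_\sigma(A)|\le C\big(N\|\Delta\Phi\|+\sqrt N\|\Delta y\|+N|\Delta\sigma|\big).\tag{3}$$
Here $C$ grows polynomially in $\|\Phi\|$ and $\|y\|/\sqrt N$.

**Enlargement.** Measure perturbations by the distance
$$\sqrt N\|\Delta\Phi\|+\|\Delta x\|+\|\Delta y\|+\|\Delta z\|+\sqrt N|\Delta t|.$$
The monotone map taking $\mathcal N(0,1)$ to $P$ is Lipschitz. So for fixed $t\le T$, the data are a function of a standard Gaussian vector, and this function is Lipschitz where $\|\Phi\|$ and $|x|$ are bounded. Gaussian isoperimetry gives the following principle.

*If an event on which these norms are bounded has probability at least $1/2$, and $\varrho\le1$, then the data lie within distance $\varrho\sqrt N$ of it with probability at least $1-e^{-c\varrho^2N}$.*

**Message passing.** We use AMP only in the analysis. Given $(t,z)$, put $E_0=\operatorname{mmse}(t)$, $m^0=f(z,t)$, $r^0=y-\Phi m^0$, and
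$$\tau_j^2=\sigma^2+E_j,\qquad s_j=\alpha/\tau_j^2,\qquad E_{j+1}=\operatorname{mmse}(t+s_j),$$
$$\lambda^{j+1}=z+s_jm^j+\frac{\Phi^Tr^j}{\tau_j^2},\qquad m^{j+1}=f(\lambda^{j+1},t+s_j),\qquad r^{j+1}=y-\Phi m^{j+1}+\frac{E_{j+1}}{\tau_j^2}r^j.$$
Write $e^j=x-m^j$ and $W^j=\lambda^{j+1}-z-s_jx$.

**Lemma 1.** *Let $z=z_t$ and fix $k$. The empirical law of $(x_i,z_i,W_i^0,\dots,W_i^k)$ converges in probability, in quadratic Wasserstein distance, to the law of $(X,Z,W_0,\dots,W_k)$. Here $Z=tX+\sqrt t\,U$, and the $W_j$ are jointly centered Gaussian and independent of $(X,Z)$. For $j\le l$,*
$$\mathbb EW_jW_l=s_j,\qquad\langle e^j,e^l\rangle\to E_l,\qquad(r^j)^Tr^l/M\to\tau_l^2.$$
*Moreover, $0<E_k-E_{k+1}\le(\alpha_*/\alpha)^k$.*

*Proof.* State evolution [5, 6] gives this convergence with $(r^j)^Tr^l/M\to\Sigma_{jl}:=\sigma^2+\lim\langle e^j,e^l\rangle$ and $\mathbb EW_jW_l=s_js_l\Sigma_{jl}/\alpha$. Suppose the stated covariances hold for indices below $l$. In the limit, $\lambda^l$ is then sufficient for $X$ given $z,\lambda^1,\dots,\lambda^l$. Hence $e^l$ is orthogonal to $m^l-m^j$, and $\Sigma_{jl}=\tau_l^2$. This completes the induction.

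Finally, the map $E\mapsto\operatorname{mmse}(t+\alpha/(\sigma^2+E))$ has derivative in $(0,\alpha_*/\alpha]$, and $0<E_0-E_1\le1$. ∎

We write $o_k(1)$ for quantities that vanish as $k\to\infty$, uniformly in $\sigma$ and $t\le T$.

**Definition 4 (TAP free energy).** Let $g^*(m,\gamma)=\sup_\lambda\{\lambda m-g(\lambda,\gamma)\}$ and $\chi(a)=a-1-\log a$. For $m\in\mathbb R^N$ and $s>0$, set
$$\mathcal T_{t,z}(m,s)=\sum_ig^*(m_i,t+s)-z^Tm-\frac s2\|m\|^2+\frac{\|y-\Phi m\|^2}{2\sigma^2}+\frac{\alpha N}2\chi\Big(\frac{\sigma^2s}\alpha\Big).$$

Gradients, Hessians and distances refer to the variable $\theta=(m,\sqrt Ns)$. Put $\theta^k=(m^{k+1},\sqrt Ns_k)$. Evaluate $\lambda,V,\kappa_3,\kappa_4$ coordinatewise at $(m_i,t+s)$. We have $\partial_mg^*=\lambda$ and $\partial_mV=\kappa_3/V$. At fixed $m$,
$$\partial_\gamma g^*=\tfrac12(V+m^2),\qquad\partial_\gamma V=\tfrac12(\kappa_3^2/V-\kappa_4-2V^2).$$
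Therefore
$$\nabla_m\mathcal T=\lambda-z-sm-\frac{\Phi^T(y-\Phi m)}{\sigma^2},\qquad\partial_s\mathcal T=\frac N2\Big(\overline V+\sigma^2-\frac\alpha s\Big).\tag{4}$$
The second derivative of $\mathcal T/N$, when $(m,s)$ moves in the direction $(u,b)$, is
$$Q(u,b)=\overline{(u+b\kappa_3/2)^2/V}-s|u|^2+\frac{\|\Phi u\|^2}{N\sigma^2}+\frac{b^2}4\Big(\frac{2\alpha}{s^2}-\overline{\kappa_4+2V^2}\Big).\tag{5}$$
Call $\theta$ *$c$-stable* if $\nabla^2\mathcal T(\theta)\succeq cI$ and $s^2\overline{V^2}\le\alpha-c$.

### 2.4 Analysis of the Free Energy

**Special Case: High Noise or Large $t$.**

**Lemma 2.** *Assume (2) and $\|\Phi\|\le3$. For every $z$, the function $\mathcal T_{t,z}$ has a unique critical point $\hat\theta$. This point is $c$-stable and $C$-Lipschitz in $z$. The value $\hat F_t(z)=-\mathcal T_{t,z}(\hat\theta)$ satisfies*
$$|F_t(z)-\hat F_t(z)|\le5N\omega(t)/\sigma^2.$$

*Proof.* By (4), every critical point has $s<\alpha/\sigma^2$. For $s\le\alpha/\sigma^2$, the inequality $(a+a')^2\ge a^2/2-a'^2$ and (2) give
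$$Q\ge\sigma^{-2}|u|^2+\tfrac38\sigma^4b^2,\qquad s^2\overline{V^2}\le\alpha/4.$$
Also $\mathcal T\to\infty$ as $s\to0$, and $\partial_s\mathcal T>0$ at $s=\alpha/\sigma^2$. The minimizer over this region is therefore interior. Strong convexity gives the claims about $\hat\theta$.

Let $\mathcal T^0(m)=\sum_ig^*(m_i,t)-z^Tm+\|y-\Phi m\|^2/(2\sigma^2)$, with minimizer $m_0$. In the integral defining $F_t$, replace $\|y-\Phi v\|^2$ by its tangent at $m_0$. This gives $F_t\le-\mathcal T^0(m_0)$. The Gibbs variational principle, applied to the product of scalar posteriors with mean $m_0$, gives $F_t\ge-\mathcal T^0(m_0)-9N\omega(t)/(2\sigma^2)$.

Finally, $0\le g^*(m,t+s)-sm^2/2-g^*(m,t)\le s\omega(t)/2$ and $\chi\ge\chi(1)=0$. Hence $0\le\mathcal T(\hat\theta)-\mathcal T^0(m_0)\le N\omega(t)/(2\sigma^2)$. ∎

**General Case: $0\le t\le T$.** Here we prove convexity only near the AMP iterates.

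**Lemma 3.** *There are $c_1,\delta>0$ and $k_0$, uniform in $\sigma$ and $t\le T$, with the following property. For $z=z_t$ and fixed $k\ge k_0$, with probability tending to one, every point within $2\delta\sqrt N$ of $\theta^k$ is $2c_1$-stable, and $\|\nabla\mathcal T(\theta^k)\|\le o_k(1)\sqrt N$.*

*Proof.* By (4),
$$\nabla_m\mathcal T(\theta^k)=s_k(m^k-m^{k+1})+\sigma^{-2}\Phi^T\big(\tau_{k+1}^2\tau_k^{-2}r^k-r^{k+1}\big).$$
Also $\partial_s\mathcal T(\theta^k)/N\to(E_{k+1}-E_k)/2$. Lemma 1 now gives the gradient bound.

The numbers $s_k$ and $E_k$ are bounded above and away from zero. On the ball, $s^2\overline{V^2}\le\alpha_*+O(\delta)+o(1)$. It remains to bound $Q$ from below when $|u|^2+b^2=1$.

*Step 1: conditioning.* Put
$$\tilde\Phi=[\Phi,\ w/\sqrt N],\qquad\tilde e^j=(e^j,\sigma\sqrt N),\qquad\mathcal R=\operatorname{span}(r^0,\dots,r^k).$$
Condition on $x$, $z$, and the successive products $\tilde\Phi\tilde e^j$ and $\tilde\Phi^Tr^j$ for $j\le k$. These determine $\theta^k$ and $P_{\mathcal R}\Phi$, where $P_{\mathcal R}$ is the orthogonal projection. Note that $\tilde\Phi\tilde e^j=y-\Phi m^j\in\mathcal R$. Gaussian conditioning gives, jointly in $u$,
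$$\|\Phi u\|^2\overset d=\|P_{\mathcal R}\Phi u\|^2+\|\Phi'u_\perp\|^2.$$
Here $u_\perp$ is the part of $(u,0)$ orthogonal to all $\tilde e^j$. The matrix $\Phi'$ has $M-\dim\mathcal R$ rows and fresh $\mathcal N(0,1/N)$ entries.

Gordon's inequality [20] states that, for a function $a$ on a set of vectors $v$ and independent standard Gaussian vectors $\xi,\xi'$,
$$\Pr\big[\exists v:\sqrt N\|\Phi'v\|<a(v)\big]\le2\Pr\big[\exists v:\|\xi'\|\|v\|+\xi^Tv<a(v)\big].$$
To bound $Q$ from below over all $(u,b)$ and all $\theta$ in the ball, we may therefore replace $\|\Phi'u_\perp\|/\sqrt N$ by
$$\big(\sqrt\alpha\,a_{k+1}+\langle\xi^{k+1},u\rangle\big)_++o(1).$$
Here $a_{k+1}=\|u_\perp\|/\sqrt N$, and $\xi^{k+1}$ is a fresh standard Gaussian vector.

*Step 2: the revealed directions.* The matrix $\Sigma=(\tau_{\max(j,l)}^2)_{j,l\le k}$ is positive definite, since the $\tau_j$ strictly decrease. Choose a $\Sigma$-orthonormal basis $c^0,\dots,c^k$ with $c^k=(0,\dots,0,1/\tau_k)$. For $l\le k$, put
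$$a_l=\sum_jc_j^l\langle e^j,u\rangle,\qquad\xi^l=\alpha^{-1/2}\sum_jc_j^l\tau_j^2W^j.$$
Since $\Phi^Tr^j=\alpha e^j+\tau_j^2W^j$, Lemma 1 gives, uniformly in $u$,
$$\frac{\|P_{\mathcal R}\Phi u\|^2}N=\sum_{l\le k}\big(\sqrt\alpha\,a_l+\langle\xi^l,u\rangle\big)^2+o(1),\qquad\sum_{l\le k+1}a_l^2=|u|^2+o(1).$$
In the empirical limit, the $\xi^l$ with $l\ne k$ are independent standard Gaussians, independent of $(X,Z,W_k)$.

Fix a small $\vartheta>0$, and put $E'=\alpha/(s_k-\vartheta)-\sigma^2\ge E_k+\vartheta\alpha/s_k^2$. For $l\ne k$, Cauchy–Schwarz gives
$$\sigma^{-2}\big(\sqrt\alpha\,a_l+\langle\xi^l,u\rangle\big)^2\ge(s_k-\vartheta)a_l^2-\langle\xi^l,u\rangle^2/E'.$$
For $l=k+1$ this remains true with the positive part, because $a_{k+1}\ge0$. With $h=e^k+W^k/s_k$, the term $l=k$ contributes
$$\sigma^{-2}s_k\langle h,u\rangle^2\ge-b\langle h,u\rangle-\sigma^2b^2/(4s_k).$$

*Step 3: reduction to finitely many variables.* Set $\zeta^k=s_ke^k/\sqrt\alpha$, so that $s_ka_k^2=\langle\zeta^k,u\rangle^2$. Set $\zeta^l=\xi^l/\sqrt{E'}$ for $l\ne k$, and
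$$D=\frac1V-s+s_k-\vartheta-\vartheta^2,\qquad d=\frac{\kappa_3}V-h,\qquad\Gamma=\frac{2\alpha}{s^2}-\frac{\sigma^2}{s_k}+\overline{\kappa_3^2/V-\kappa_4-2V^2}.$$
For small $\vartheta$ and $\delta$, the entries of $D$ are bounded away from zero. After the replacement in Step 1, (5) is at least
$$\vartheta^2|u|^2+\overline{Du^2}+b\langle d,u\rangle+\tfrac14\Gamma b^2-\sum_l\langle\zeta^l,u\rangle^2-o(1).$$
Put $v_l=-\langle\zeta^l,u\rangle$, so that $-\sum_l\langle\zeta^l,u\rangle^2=\|v\|^2+2\langle\sum_lv_l\zeta^l,u\rangle$. Completing the square in $u$ bounds the expression below by $\vartheta^2|u|^2+R(v,b)-o(1)$, where
$$R(v,b)=\|v\|^2+\tfrac14\Gamma b^2-\overline{Y^2/D},\qquad Y=\sum_lv_l\zeta^l+\tfrac12bd.$$

*Step 4: the center of the ball.* Take $\theta=\theta^k$, so that $s=s_k$, and let $N\to\infty$. Put $\lambda=Z+sX+W_k$ and $e=X-f(\lambda,t+s)$. Replacing $e^k$ by $e$ changes $R$ by $o_k(1)(\|v\|^2+b^2)$.

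After this replacement, $h=(\lambda-Z)/s-f$, $d$ and $D$ are functions of $(Z,\lambda)$. Moreover $\mathbb E[e\mid Z,\lambda]=0$ and $\mathbb E[e^2\mid Z,\lambda]=V$. Hence $R$ is diagonal. By Definition 3,
$$\Theta:=\alpha/s^2-\mathbb EV^2\ge(\alpha-\alpha_*)/s^2.$$
Since $1/D=V+\vartheta V^2+O(\vartheta^2)$, the coefficient of $v_l^2$ for $l\ne k$ is
$$1-\mathbb E[1/D]/E'\ge\big(\vartheta\Theta-O(\vartheta^2)\big)/E'.$$
The coefficient of $v_k^2$ is $s^2\Theta/\alpha-O(\vartheta)$.

Gaussian integration by parts in $W_k=s(h-e)$ gives
$$\mathbb E[\kappa_3h]=\mathbb E\kappa_4,\qquad\mathbb E[Vh^2]=\frac{\mathbb E[VW_k^2]}{s^2}-\mathbb EV^2=\frac{\mathbb EV}s+\mathbb E\kappa_4-\mathbb EV^2.$$
Up to $O(\vartheta)$, the coefficient of $b^2/4$ is therefore
$$\Gamma-\mathbb E[Vd^2]=\frac{2\alpha}{s^2}-\frac{\sigma^2+\mathbb EV}s-\mathbb EV^2\ge\Theta,$$
where we used $\sigma^2+\mathbb EV=\tau_{k+1}^2\le\alpha/s$. Choosing $\vartheta$ small and then $k_0$ large gives $R\ge c(\|v\|^2+b^2)$, with $c$ independent of $k$.

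*Step 5: the rest of the ball.* Normalize $\|v\|^2+b^2=1$. Moving $\theta$ within the ball changes $\Gamma$ by $O(\delta)$. It changes $Y$ and the bounded vector $1/D$ by $O(\delta)$ in the norm $|\cdot|$. At the center, the limiting fourth moment of $Y$ is bounded independently of $k$. Thus
$$\overline{|\Delta(1/D)|\,Y^2}\le\delta^{-1/2}\,\overline{|\Delta(1/D)|}+C\,\overline{(Y^2-\delta^{-1/2})_+}\le C\sqrt\delta+o(1),$$
where the absolute values are coordinatewise. The error $o(1)$ is uniform on the finite-dimensional sphere of $(v,b)$. So $R$ changes by at most $C\sqrt\delta+o(1)$, and a small $\delta$ completes the proof. ∎

Fix $k\ge k_0$ so large that the gradient bound in Lemma 3 is at most $c_1\delta\sqrt N/8$. By Lemma 1 we can also arrange that, for each fixed $k'>k$, $\|\theta^{k'}-\theta^k\|\le\delta\sqrt N$ with probability tending to one. From now on constants may depend on $k$.

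**Definition 5 (Regular pair).** Given $(\Phi,y)$, a pair $(t,z)$ with $0\le t\le T$ is *regular* if:

- $\|\Phi\|\le3$ and $\|y\|,\|z\|\le C_1\sqrt N$, for a large constant $C_1$;
- every point within $\delta\sqrt N$ of $\theta^k$ is $c_1$-stable;
- $\|\nabla\mathcal T(\theta^k)\|\le c_1\delta\sqrt N/4$.

For a regular pair, this ball contains a unique critical point $\hat\theta=(\hat m,\sqrt N\hat s)$, and $\|\hat\theta-\theta^k\|\le\delta\sqrt N/4$. Put $\hat F_t(z)=-\mathcal T_{t,z}(\hat\theta)$. At $t=T$ this agrees with Lemma 2.

Let $\mathcal G_\varrho$ be the set of continuous paths such that every pair within distance $\varrho\sqrt N$ of the graph of the path over $[0,T]$ is regular.

**Lemma 4.** *There are $\varrho,c>0$ such that, for large $N$, the path $(z_t)$ lies in $\mathcal G_\varrho$ with probability at least $1-e^{-cN}$. On the set of regular pairs, $\hat\theta$ is $C$-Lipschitz in $(\sqrt Nt,z)$, and it is smooth in the interior.*

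*Proof.* On bounded data, $\theta^k$ and $\nabla\mathcal T(\theta^k)$ are Lipschitz in the distance of Section 2.3, because they arise from a fixed number of Lipschitz operations. At fixed $\theta$, the Hessian and $\overline{V^2}$ change by at most $C(\|\Delta\Phi\|+|\Delta t|)$.

Intersect the event of Lemma 3 with $\|\Phi\|\le5/2$ and $\|x\|,\|y\|,\|z\|\le C_1\sqrt N/2$. All data within distance $3\varrho\sqrt N$ of this event are regular, for a small constant $\varrho$. Apply the enlargement principle at each point of a grid in $[0,T]$ of small constant mesh $t_0$. Between grid points, the path moves by at most $C\sqrt{t_0N}$, except with probability $e^{-cN}$. This proves the first claim.

If two regular pairs are within $c\sqrt N$, the critical point $\hat\theta'$ of the second lies in the ball of the first. Then $c_1\|\hat\theta-\hat\theta'\|\le\|\nabla\mathcal T_{t,z}(\hat\theta')\|$, which by (4) is at most $C$ times their distance. For pairs further apart, use $\|\hat\theta\|\le C\sqrt N$. Smoothness follows from continuity and the implicit function theorem. ∎

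The next lemma identifies the Laplacian of $\hat F$.

**Lemma 5.** *Fix $C,c,\eta>0$. With overwhelming probability, the following holds for all $V\in[1/C,C]^N$. Put $s=\alpha/(\sigma^2+\overline V)$ and $H=\operatorname{diag}(1/V)-sI+\Phi^T\Phi/\sigma^2$. If $H\succeq cI$ and $s^2\overline{V^2}\le\alpha-c$, then $|N^{-1}\operatorname{tr}H^{-1}-\overline V|\le\eta$.*

*Proof.* Replace $\Phi$ by its Frobenius projection onto $\{\|\Phi\|\le3\}$. With overwhelming probability this changes nothing. For a small fixed $b>0$, let $R_V=N^{-1}\operatorname{tr}(H-\mathrm ib)^{-1}$. If $H\succeq cI$, then $R_V$ is within $b/c^2$ of $N^{-1}\operatorname{tr}H^{-1}$.

The function $R_V$ is $O(1/N)$-Lipschitz in $\sqrt N\Phi$, so constant deviations from its mean have probability $e^{-\Omega(N^2)}$. It is $O(1)$-Lipschitz in $V$ for the maximum norm. A net of size $e^{O(N)}$ makes the concentration uniform in $V$.

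It remains to show that $|\mathbb ER_V-\overline V|\le O(b)+o(1)$ for deterministic $V$ with $s^2\overline{V^2}\le\alpha-c$. By compactness, we may assume that the empirical law of $V$ converges. By [30], $R_V$ then converges to the unique solution in the upper half-plane of
$$R=\mathbb E\Big[\Big(\frac1V-s-\mathrm ib+\frac\alpha{\sigma^2+R}\Big)^{-1}\Big].$$
Put $R(v)=\mathbb E[V/(1-vV)]$ and $\psi(v)=v-s+\alpha/(\sigma^2+R(v))$. Both are analytic and bounded on a fixed disc about $0$. Moreover $\psi(0)=0$ and $\psi'(0)=1-s^2\mathbb EV^2/\alpha\ge c/\alpha$.

So $\psi(v)=\mathrm ib$ has a solution $v=\mathrm ib/\psi'(0)+O(b^2)$. For small $b$, both $v$ and $R(v)$ lie in the upper half-plane. Thus $R(v)=\mathbb EV+O(b)$ is the required solution. ∎

### 2.5 Analysis of AnnCoSaMP

A law $\hat\mu$ satisfies the log-Sobolev inequality LSI($C$) if
$$\mathrm{KL}(\nu\|\hat\mu)\le\tfrac C2\,\mathbb E_\nu\|\nabla\log(d\nu/d\hat\mu)\|^2\quad\text{for all }\nu.$$
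Let $\mu_T$ be the law of $z_T$ given $(\Phi,y)$.

**Lemma 6.** *There are $c_0,C_0>0$ such that for each $\sigma$ and each $\eta>0$, with overwhelming probability, some law $\hat\mu$ satisfies LSI($C_0$) and*
$$\mu_T(\Omega)\le e^{\eta N}\hat\mu(\Omega)+e^{-2c_0N},\qquad\hat\mu(\Omega)\le e^{\eta N}\mu_T(\Omega)+e^{-2c_0N}\tag{6}$$
*for all Borel sets $\Omega$. For $\sigma=\sigma_{\max}$ the additive terms can be omitted.*

*Proof.* It suffices to take $\eta$ small and prove (6) with $5\eta$ in place of $\eta$. Choose $T'\ge T$ with $5\omega(T')/\sigma^2\le\eta$. Let $\mathbb P$ be the law of $(z_t)_{t\le T'}$ given $(\Phi,y)$. By Lemma 4 and Markov's inequality, $\mathbb P(\mathcal G_\varrho)\ge1-e^{-cN}$ with overwhelming probability.

*Step 1: the comparison process.* By Kirszbraun's theorem, extend $\hat m$ from the regular pairs to a Lipschitz function on $[0,T]\times\mathbb R^N$. For $t>T$, take $\hat m$ from Lemma 2. Let $\hat{\mathbb P}$ be the law of the solution of
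$$dz=\hat m(t,z)\,dt+dB,\qquad z_0=0,$$
and let $\hat\mu$ be its marginal at time $T$.

By Grönwall's inequality, the solution on $[0,T]$ is a $C$-Lipschitz function of $B$, from the Cameron–Martin norm to the supremum norm. The Gaussian log-Sobolev inequality gives LSI($C_0$) for $\hat\mu$. None of these constants depends on $\eta$.

*Step 2: the likelihood ratio.* Relative to Wiener measure, the log-densities of $\mathbb P$ and $\hat{\mathbb P}$ are
$$F_{T'}(z_{T'})-F_0(0)\qquad\text{and}\qquad\int_0^{T'}\hat m^Tdz-\frac12\int_0^{T'}\|\hat m\|^2dt.$$
Since $\hat\theta$ is critical, $\nabla_z\hat F=\hat m$ and $\partial_t\hat F=-\frac12(N\overline V+\|\hat m\|^2)$. Put $\Xi=\hat F_0(0)-F_0(0)$. On $\mathcal G_{\varrho/2}$, Itô's formula gives, almost surely,
$$\log\frac{d\mathbb P}{d\hat{\mathbb P}}=\Xi+(F_{T'}-\hat F_{T'})(z_{T'})+\frac12\int_0^{T'}\big(\operatorname{tr}\nabla_z^2\hat F-N\overline V\big)dt.$$

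The matrix $\nabla_z^2\hat F$ is the upper left block of $(\nabla^2\mathcal T)^{-1}$. By the Schur complement formula, it differs from $H^{-1}$ by a rank-one matrix of bounded norm, where $H=\nabla_m^2\mathcal T$. By (4) and stability, Lemma 5 applies to $H$. Use it with tolerance $\eta/T'$, and use Lemma 2 at time $T'$. We obtain
$$\Big|\log\frac{d\mathbb P}{d\hat{\mathbb P}}-\Xi\Big|\le2\eta N\quad\text{on }\mathcal G_{\varrho/2}.\tag{7}$$

*Step 3: the constant $\Xi$.* Let $I(s)$ be the mutual information between $X$ and $sX+\sqrt s\,U$. By [3, 29], the mutual information of the linear model satisfies
$$N^{-1}I(x;y\mid\Phi)\to i_*:=\min_{s>0}\big\{I(s)+\tfrac\alpha2\chi(\sigma^2s/\alpha)\big\}.$$
Now $-\mathbb EF_0(0)=I(x;y\mid\Phi)+M/2$. By (3) and the Gaussian Poincaré inequality, $F_0(0)$ has variance $O(N)$. Hence $-F_0(0)/N\to i_*+\alpha/2$ in probability.

The minimizer solves $s=\alpha/(\sigma^2+\operatorname{mmse}(s))$. By the contraction in Lemma 1, the solution is unique and equals $\lim s_j$ at $t=0$. Evaluate $\mathcal T_{0,0}(\theta^{k'})/N$ as $N\to\infty$ and then $k'\to\infty$. Since $\mathbb Eg^*=I(s)+s\varepsilon/2$ and $\mathbb Ef^2=\varepsilon-\operatorname{mmse}(s)$, Lemma 1 gives the limit
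$$I(s)+\tfrac s2\operatorname{mmse}(s)+\tfrac s2\sigma^2+\tfrac\alpha2\chi(\sigma^2s/\alpha)=i_*+\alpha/2.$$
The points $\theta^{k'}$ lie in the ball of strong convexity, and their normalized gradients vanish in this limit. Thus $\Xi/N\to0$ in probability.

Now perturb typical data by $\varrho'\sqrt N$, with $\varrho'$ small. The new critical point lies in the old ball, where $\mathcal T$ changes by at most $C\varrho'N$. Together with (3), this shows that $\Xi$ increases by at most $C\varrho'N$. By the enlargement principle, $\Xi\le\eta N$ with overwhelming probability.

*Step 4: conclusion.* Since $\mathbb P(\mathcal G_\varrho)\ge1/2$, (7) gives
$$\Xi\ge-2\eta N-\log2,\qquad\hat{\mathbb P}(\mathcal G_\varrho)\ge\tfrac12e^{-3\eta N}.$$
Every path within $\varrho\sqrt N/2$ of $\mathcal G_\varrho$ on $[0,T]$ belongs to $\mathcal G_{\varrho/2}$. For small $\eta$, Gaussian isoperimetry and Step 1 give $\hat{\mathbb P}(\mathcal G_{\varrho/2})\ge1-e^{-cN}$, with $c$ independent of $\eta$. On $\mathcal G_{\varrho/2}$, the two path laws agree within a factor $e^{5\eta N}$. Taking marginals proves (6).

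For $\sigma=\sigma_{\max}$, use Lemma 2 at all times. Then (7) holds for almost all paths, and normalization forces $|\Xi|\le2\eta N$. ∎

**Proof of Theorem 2.** Let $h=d\nu/d\pi_\sigma$. Lift $\nu$ to signals by $\nu(dx)=h(\operatorname{supp}x)\mu(dx)$. Put $\mathcal D=\mathrm{KL}(\nu\|\mu)$, which equals the relative entropy on supports. Let $\nu_T$ be the law of $z_T$ when $x\sim\nu$, and let $\mathsf H$ denote convolution with $\mathcal N(0,TI)$.

*Step 1: Gaussian noise contracts entropy.* We use the following consequence of LSI($C_0$), proved in [10]. For every law $\nu'$,
$$\mathrm{KL}(\mathsf H\nu'\|\mathsf H\hat\mu)\le(1-c)\,\mathrm{KL}(\nu'\|\hat\mu),\qquad c=T/(C_0+T).\tag{8}$$

Let $\Omega$ be the set where the densities satisfy $\mu_T\le2e^{\eta N}\hat\mu$. By (6), $\mu_T(\Omega^c)\le2e^{-2c_0N}$, so $\nu_T(\Omega^c)\le2e^{-c_0N}$. For $\nu'=\nu_T(\cdot\mid\Omega)$ and large $N$, it follows that
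$$\mathrm{KL}(\nu'\|\hat\mu)\le\mathcal D+\eta N+2.$$

The inequalities (6) survive convolution, and $\mathsf H\nu'\le2e^{c_0N}\mathsf H\mu_T$. By Jensen's inequality,
$$\mathbb E_{\mathsf H\nu'}\log\frac{\mathsf H\hat\mu}{\mathsf H\mu_T}\le\log\big(e^{\eta N}+2e^{c_0N}e^{-2c_0N}\big)\le\eta N+1.$$
By convexity of KL, restoring the part of $\nu_T$ outside $\Omega$ costs $o(1)$. With (8), this gives
$$\mathrm{KL}(\mathsf H\nu_T\|\mathsf H\mu_T)\le(1-c)\mathcal D+3\eta N.\tag{9}$$
For $\sigma=\sigma_{\max}$ there are no exceptional parts, so (9) holds for every $\nu$.

*Step 2: reduction to a product law.* The left side of (9) compares the two laws of the observation $x+\mathcal N(0,(2/T)I)$. Put $J=(T/2)I-\Phi^T\Phi/\sigma^2$, so that $0\prec J\preceq(T/2)I$. Multiplying the observation by $J$ and adding independent Gaussian noise produces $v=Jx+\mathcal N(0,J)$. By data processing, (9) also bounds the divergence between the two laws of $v$.

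Given $v$, the law $\mu$ becomes the product law proportional to
$$\exp\big((v+\Phi^Ty/\sigma^2)^Tx-T\|x\|^2/4\big)P^{\otimes N}(dx).$$
Write $\operatorname{Ent}h=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$ under $\mu$, and $A=\operatorname{supp}x$. The chain rule, tensorization of entropy, and Jensen's inequality give in turn
$$c\mathcal D-3\eta N\le\mathbb E\operatorname{Ent}(h\mid v)\le\sum_i\mathbb E\operatorname{Ent}(h\mid v,A\setminus\{i\})\le\sum_i\mathbb E\operatorname{Ent}(h\mid A\setminus\{i\}).$$

One step of the search replaces $h$ by $N^{-1}\sum_i\mathbb E[h\mid A\setminus\{i\}]$. By convexity, the new entropy is at most
$$\mathcal D-\frac1N\sum_i\mathbb E\operatorname{Ent}(h\mid A\setminus\{i\})\le(1-c/N)\mathcal D+3\eta.$$
Rescaling $\eta$ completes the proof. ∎

**Proof of Theorem 1.** From here on, $y=\Phi x$ again.

*Step 1: CoSaMP finishes from every nearby support.* Condition on $x$. With overwhelming probability $|S|\le(\varepsilon+\beta)N$. For a fixed $A$ with $|A\triangle S|\le\beta N$ and small $\beta$, the matrix $O^T\Phi_{A^c}$ is a normalized Gaussian matrix with at least $(\alpha-\varepsilon)N/2$ rows.

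By [2], its RIP constant of order $4K'$ is at most $0.1$, except with probability $e^{-cN}$, where $c$ does not shrink as $\beta\to0$. The number of such $A$ is $e^{O(\beta\log(1/\beta))N}$. Fix $\beta$ so small that a union bound covers all of them.

Under this RIP bound, CoSaMP recovers every $K'$-sparse vector exactly within $6(K'+1)$ iterations [26]. We have $O^Ty=O^T\Phi_{A^c}x_{A^c}$, and $x_{A^c}$ is $K'$-sparse. So lines 7–9 return $x$ whenever $|A\triangle S|\le\beta N$.

*Step 2: the last noise level.* Run AMP at $t=0$. We have $E_{j+1}\le(\alpha_*/\alpha)(\sigma^2+E_j)$. Put $b=\beta/8$, and choose $\sigma=\sigma_{\min}<1$ and $j$ such that $E_j\le b^4$. By Lemma 1 and enlargement, $|x-m^j|^2\le2b^4$ with overwhelming probability.

With overwhelming probability, at most $2bN$ coordinates satisfy $0<|x_i|\le2b$. The set $\hat S=\{i:|m_i^j|>b\}$ then obeys
$$|\hat S\triangle S|\le(2b^2+2b)N\le\beta N/2.$$
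The set $\hat S$ is a function of $(\Phi,y_\sigma)$. A draw from $\pi_\sigma$ has the same joint law with these data as $S$ does. Markov's inequality now gives $c_2>0$ such that, with overwhelming probability,
$$\pi_{\sigma_{\min}}(|A\triangle S|>\beta N)\le e^{-c_2N}.\tag{10}$$

*Step 3: the schedule.* Let $a=\min(c_0,c_2)/2$. By (3), an evenly spaced schedule from $\sigma_{\max}$ to $\sigma_{\min}$, with a large constant number $L$ of levels, satisfies
$$\pi_{\sigma_j}\le e^{aN/4}\pi_{\sigma_{j+1}}.\tag{11}$$
Apply Theorem 2 at these $L$ levels with a small constant $\eta$.

Call $\lceil CN\rceil$ steps a *round*, with $C$ large. The kernel preserves upper bounds by multiples of $\pi_\sigma$. Iterating Theorem 2 therefore takes any law $\nu\le e^{2aN}\pi_\sigma$ to relative entropy at most $aN/5$ in one round. The mass on which its density then exceeds $e^{aN/2}$ is at most $(aN/5+1)/(aN/2)\le1/2$. At $\sigma_{\max}$ the same holds for every law, since $\min_A\pi_{\sigma_{\max}}(A)\ge e^{-O(N)}$.

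*Step 4: following the schedule.* Consider a subprobability measure of mass $\ell\ge e^{-aN}$ that is bounded by $e^{aN}\pi_\sigma$. Step 3 applies to its normalization. After one round, the measure splits into a part bounded by $\ell e^{aN/2}\pi_\sigma$ and a remainder of mass at most $\ell/2$. The remainder is still bounded by $e^{aN}\pi_\sigma$, so we may repeat the argument on it.

After $R$ rounds, all but $\max(2^{-R},e^{-aN})$ of the mass lies in a part bounded by $2e^{aN/2}\pi_\sigma$. By (11), this part is bounded by $e^{aN}$ times the next target law. At the first level, no bound on the initial law is needed.

By induction over the levels and (10), the final support satisfies $|A\triangle S|\le\beta N$, except with probability at most
$$L\max(2^{-R},e^{-aN})+e^{aN}e^{-c_2N},\qquad R=\big\lfloor n/\lceil CN\rceil\big\rfloor.$$
Step 1 completes the proof. ∎

## 3 Phase Transition Results

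**Goal.** We compare $\alpha_*$ with the $L_1$ curve, both for very sparse signals and at the benchmark $(\alpha,\varepsilon)=(0.6,0.3)$ of [28].

**Theorem 3.** *We have $\alpha_*(0.3)<0.6$. As $\varepsilon\to0$,*
$$\alpha_*(\varepsilon)\le\Big(\frac2{\sqrt{2\pi e}}+o(1)\Big)\varepsilon\log(1/\varepsilon).$$

*Proof.* Put $u=\gamma/(1+\gamma)$, and note that $p'=\partial_qp=qp(1-p)$. Given $X\ne0$, the variable $q$ has the $\mathcal N(0,\gamma)$ density $\varphi_\gamma$. Its unconditional density is $\varepsilon\varphi_\gamma/p$. By (1),
$$\gamma^2\mathbb EV^2=\varepsilon u^2\mathcal I,\qquad\mathcal I=\int\big(p+2qp'+q^3(1-p)p'\big)\varphi_\gamma\,dq.$$

We bound $\mathcal I$ in two ways. First, use $|q|\varphi_\gamma(q)\le(2\pi e)^{-1/2}$ and substitute $q^2=2\Lambda+2\log\frac p{1-p}$. This gives
$$\mathcal I\le1+\frac2{\sqrt{2\pi e}}\int_0^1\Big(2+2(1-p)\big(\Lambda+\log\tfrac p{1-p}\big)_+\Big)dp\le1+\frac{2(\Lambda_++3)}{\sqrt{2\pi e}}.\tag{12}$$

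Second, integrate by parts and discard the negative terms. With $v=e^{\Lambda-q^2/2}$,
$$\mathcal I\le1+\frac1{\sqrt{2\pi\gamma}}\int\Big(1-p+\tfrac32q^2(1-p)^2\Big)dq=1+\frac1{\sqrt{2\pi\gamma}}\int\Big(\tfrac32\log(1+v)-\frac v{2(1+v)}\Big)dq.\tag{13}$$
The equality is another integration by parts.

Let $\ell=\log(1/\varepsilon)$. For $\gamma\le\ell^4$, (12) gives the claimed asymptotic bound. For $\gamma>\ell^4$, (13) gives $\mathcal I\le1+C\gamma^{-1/2}(1+\Lambda_+)^{3/2}=O(1)$.

The last integrand in (13) is at most $1.02\sqrt v$: its ratio to $\sqrt v$ has a single maximum, about $1.017$, near $v=5.7$. Hence
$$\gamma^2\mathbb EV^2\le\varepsilon u^2+1.443\sqrt{\varepsilon(1-\varepsilon)}\;u^{3/2}(1-u)^{1/4}.$$
The factor $u^{3/2}(1-u)^{1/4}$ peaks at $u=6/7$, where it is below $0.488$. For $u\ge0.95$ it is below $0.438$. At $\varepsilon=0.3$, the right side is therefore below $0.594$ for $u\le0.95$ and below $0.590$ for $u\ge0.95$. ∎

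**Results.** For small $\varepsilon$, AnnCoSaMP needs less than a quarter of the measurements that $L_1$ minimization needs. At the benchmark, $\alpha_1(0.3)\approx0.646$, so $L_1$ minimization fails there while AnnCoSaMP succeeds.

For comparison, AMP has the threshold $\sup_\gamma\gamma\operatorname{mmse}(\gamma)\le\alpha_*$ [24]. A coarse quadrature, which is not used in any proof, gives about $0.48$ for this threshold and about $0.50$ for $\alpha_*$ at $\varepsilon=0.3$.

## 4 Conclusion

Random single-atom moves with a decreasing noise level, followed by greedy steps, recover sparse signals where RIP fails and $L_1$ minimization does not succeed. They do so from every initial support, with a number of flips linear in $N$. This confirms the SLS program of [28] for an annealed search. We have not analyzed the $2K$-atom random step of StoCoSaMP itself, and we have not shown that annealing fails below $\alpha_*$. Whether a local search can close the remaining gap to AMP is open.
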